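\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{notation}{Notation}
\newtheorem{assump}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Lbf}{\mathbf{L}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\ybf}{\mathbf{y}}
\newcommand{\ebf}{\mathbf{e}}
\newcommand{\ubf}{\mathbf{u}}
\newcommand{\vbf}{\mathbf{v}}
\newcommand{\xs}{x^{\star}}

\title{A Single Lyapunov Function for Decentralized\\
Gradient Methods over Cluster Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\ln(T)/T$ convergence rate stated by Dutta,
Masrourisaadat, and Doan for the decentralized consensus-based gradient (DCG)
method over cluster networks. The proof uses one Lyapunov function and one
static inequality on the graph, with no separation of time scales. It yields the
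faster rate $1/T$ in every dimension, without any condition on the density of
the clusters. The original inequality follows, with its original constants,
after an explicit time $T_0$. Under two estimates that the original proof takes
for granted, $T_0<3$. Some qualification is unavoidable: the original hypotheses
are inconsistent when read globally, and when they are read locally we show that
neither estimate can be dropped.
\end{abstract}

\section{Introduction}
This paper concerns a network of $N$ nodes that minimize the average of their
private strongly convex functions by running the decentralized consensus-based
gradient (DCG) method \cite{NOR} in continuous time. The network is made of well
connected clusters that are joined by comparatively few edges.

Such networks are traditionally analyzed by separating the fast motion inside
the clusters from the slow motion between them \cite{CK,BA}. Dutta,
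Masrourisaadat, and Doan \cite{DMD} brought this approach to optimization. Their
main theorem bounds the squared error of each node's time average by an explicit
quantity of order $\ln(T)/T$. Its proof takes seven lemmas. It derives equations
for fast, slow, and inter-cluster variables, estimates three Lyapunov functions,
and weights them so that the coupling terms cancel.

\textbf{Main contributions.} We prove an explicit $1/T$ bound, valid for all
$T>0$, from two short lemmas. It implies the inequality of
\cite[Theorem~1]{DMD}, with the same constants, for all $T\ge T_0$. This needs no
density condition on the clusters. If two estimates used in the proof in
\cite{DMD} hold, then $T_0<3$. We do not prove the inequality for every
$T\geq0$, as it is printed, because that assertion is vacuous or false depending
on how its hypotheses are read; see Remark~\ref{rem:reading} and
Section~\ref{sec:examples}.

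\textbf{Technical Approach.} We differentiate the mean squared distance from the
nodes to the minimizer. The consensus step contributes minus the Laplacian energy
$Q$. Comparing all nodes with one fixed node costs a multiple of $\sqrt Q$.
Completing the square eliminates $Q$, so we never need to study how the
disagreement evolves. The clusters enter only through the constant in front of
$\sqrt Q$.

The closest work is \cite{DMD}, from which we take the splitting of a vector into
cluster averages and deviations. On general graphs, rates $\ln(T)/T$ and $1/T$
are known for discrete-time methods \cite{TR,VSK,WYDW}. Those proofs bound the
consensus error by a separate recursion and insert the result into a descent
inequality, which in \cite{WYDW} involves the same distance function as ours. In
continuous time, \cite[Theorem~4.1]{WS} uses two Lyapunov functions. Our
ingredients also have precedents. The negative disagreement term produced by
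mixing is retained in asymptotic convergence proofs such as \cite{SN}, and $Q$ is
treated as a penalty in \cite{YLY}. Polynomial weights in time remove a logarithm
in \cite{LSB}; here the weight appears only in the proof, and the average stays
uniform. Lemma~\ref{lem:graph} is an estimate of effective-resistance type, in
the spirit of decomposition bounds for Markov chains \cite{JSTV}. Our proofs
invoke no result from these papers.

\begin{notation}
Points of $\Rset^d$ are written in plain type, and $\xbf=(x_1,\ldots,x_N)$
collects one point per node. The symbol $\|\cdot\|$ stands for the Euclidean norm
or the induced matrix norm, and $\sigma_2(\cdot)$ for the second smallest
eigenvalue.
\end{notation}

\section{Problem Formulation}
Let $G$ be a simple undirected graph on $\{1,\ldots,N\}$ with edge set $E$ and
Laplacian $\Lbf$. Node $i$ holds $f_i:\Rset^d\to\Rset$, and the network seeks the
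minimizer $\xs$ of $f=\frac1N\sum_i f_i$. The DCG method is
\begin{align}\label{eq:DCG}
\dot x_i=-\sum_{j:\{i,j\}\in E}(x_i-x_j)-\gamma(t)\nabla f_i(x_i).
\end{align}
The step size and the output of node $p$ are
\begin{align*}
\gamma(t)=\frac{2}{\mu(t+\tau)},\qquad z_p(T)=\frac1T\int_0^T x_p(t)\,dt,
\end{align*}
where $\tau\in[0,1]$ is fixed. A solution is continuous on $[0,\infty)$ and
satisfies \eqref{eq:DCG} for $t>0$. The choice in \cite{DMD} is $\tau=0$. It is
singular at $t=0$ and forces $x_i(0)$ to minimize $f_i$, so we also allow
$\tau>0$, which permits any starting point.

The nodes are partitioned into $r\ge2$ clusters $C_1,\ldots,C_r$, whose smallest
and largest sizes are $N_{\min}\ge2$ and $N_{\max}$. Let $\Lbf_\alpha$ be the
Laplacian of the graph induced on $C_\alpha$, and let $\Lbf^E$ be the $N\times N$
Laplacian of the edges between clusters. Contracting each cluster to a point
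gives the aggregate multigraph, with $r\times r$ Laplacian $\widetilde\Lbf^E$. Put
\begin{align*}
\sigma_I=\min_\alpha\sigma_2(\Lbf_\alpha),\quad
\sigma_E=\sigma_2(\widetilde\Lbf^E),\quad \ell=\|\Lbf^E\|.
\end{align*}

\begin{assump}\label{as:graph}
Every cluster is connected, and so is the aggregate multigraph. Equivalently,
$\sigma_I,\sigma_E>0$.
\end{assump}

\begin{assump}\label{as:obj}
Each $f_i$ is differentiable and $\mu$-strongly convex, with $\mu>0$. On a convex
set $K$ containing $\xs$ and the trajectories of all nodes, $f_i$ is Lipschitz
with a constant $L_i\le L$. We write $B^2=\sum_iL_i^2$, so that $B\le\sqrt N L$.
\end{assump}

To state the result of \cite{DMD}, let $\ebf^x$ list the deviations of the $N$
nodes from their cluster averages, and let $\ebf^y$ list the deviations of the
$r$ cluster averages from the network average. Define
\begin{gather*}
\epsilon=\Big(\frac{6L}{\mu}+\ell\Big)\frac{N_{\max}}{\sigma_E},\qquad
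C=\frac{2L(N_{\min}+\epsilon)}{\mu N_{\min}},\\
D=\|\ebf^x(0)\|+\epsilon\|\ebf^y(0)\|.
\end{gather*}
Theorem~1 of \cite{DMD} assumes the cluster condition
\begin{align}\label{eq:printed}
\sigma_I\ge\Big(\frac{12L}{\mu}+\ell\Big)q,\qquad
q=\frac{N_{\max}\,\ell}{N_{\min}\,\sigma_E},
\end{align}
and asserts that, for every node $p$ and every $T\ge0$,
\begin{align}\label{eq:target}
\|z_p(T)-\xs\|^2\le\frac DT+C\,\frac{\ln T}{T}.
\end{align}

\begin{remark}\label{rem:reading}
In \cite{DMD} the Lipschitz condition is imposed with $K=\Rset^d$. No strongly
convex function satisfies it, a conflict noted for example in \cite{Nguyen}.
Assumption~\ref{as:obj} is the usual local version. Also, the right side of
\eqref{eq:target} is negative for small $T>0$, so a lower bound on $T$ is always
needed.
\end{remark}

\section{Disagreement over Cluster Networks}
This section contains the one estimate that links disagreement to the cluster
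structure. It does not involve the dynamics. Define the energy
\begin{align*}
Q(\xbf)=\sum_{\{i,j\}\in E}\|x_i-x_j\|^2=Q_I(\xbf)+Q_E(\xbf),
\end{align*}
where $Q_I$ sums over the edges inside clusters and $Q_E$ over the others. Set
\begin{align}\label{eq:rho}
\rho=\frac{2}{\sigma_E}+\frac{3}{\sigma_I}\Big(1+\frac{\ell}{\sigma_E}\Big).
\end{align}

\begin{lem}\label{lem:graph}
Under Assumption~\ref{as:graph}, every $\xbf$ and every node $p$ satisfy
\begin{align*}
S(\xbf)^2:=\frac1N\sum_{i=1}^N\|x_i-x_p\|^2\le\rho\,Q(\xbf).
\end{align*}
\end{lem}

\begin{proof}
Both sides add over coordinates, so let $d=1$. Let $\ybf\in\Rset^r$ list the
cluster averages, and write $\xbf=\ubf+\ebf$ with $u_i=y_\alpha$ for
$i\in C_\alpha$. The vector $\ebf$ sums to zero on each cluster and
$Q_I(\ebf)=Q_I(\xbf)$. Hence
\begin{align*}
S(\ebf)^2\le\frac1N\sum_{i<j}(e_i-e_j)^2=\|\ebf\|^2\le\frac{Q_I(\xbf)}{\sigma_I}.
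\end{align*}
Let $\bar y=\frac1r\sum_\alpha y_\alpha$. Since
$Q_E(\ubf)=\ybf^T\widetilde\Lbf^E\ybf$,
\begin{align*}
S(\ubf)^2&\le\max_{\alpha,\beta}(y_\alpha-y_\beta)^2\\
&\le2\sum_\alpha(y_\alpha-\bar y)^2\le\frac{2Q_E(\ubf)}{\sigma_E}.
\end{align*}
Both $S$ and $\sqrt{Q_E}$ are seminorms. Thus $S(\xbf)\le S(\ubf)+S(\ebf)$ and
$\sqrt{Q_E(\ubf)}\le\sqrt{Q_E(\xbf)}+\sqrt\ell\,\|\ebf\|$, which gives
\begin{align*}
S(\xbf)\le\sqrt{\frac{2Q_E(\xbf)}{\sigma_E}}
+\Big(1+\sqrt{\frac{2\ell}{\sigma_E}}\Big)\sqrt{\frac{Q_I(\xbf)}{\sigma_I}}.
\end{align*}
Now apply the Cauchy--Schwarz inequality and $(1+\sqrt{2a})^2\le3(1+a)$ with
$a=\ell/\sigma_E$.
\end{proof}

\section{Main results}
Our Lyapunov function and the constant that governs the rate are
\begin{align*}
V(t)=\frac1{2N}\sum_{i=1}^N\|x_i(t)-\xs\|^2,\qquad M=\frac{\rho B^2}{\mu^2}.
\end{align*}
The next assumption serves only to compare $M$ with $C$.

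\begin{assump}\label{as:used}
\textup{(i)} $B\le L$, and \textup{(ii)}
$\sigma_I\ge 6L/\mu+\ell\epsilon/N_{\min}$.
\end{assump}

\begin{remark}\label{rem:used}
Both parts come from the proof in \cite{DMD}. Its Lemmas~5 and~6 bound the norm
of the stacked gradient $(\nabla f_1(x_1),\ldots,\nabla f_N(x_N))$ by $L$. On
$K^N$ this bound is \textup{(i)}, with $L_i=\sup_K\|\nabla f_i\|$. The proof of
its Theorem~1 discards a multiple of $\|\ebf^x\|$ whose coefficient has the right
sign exactly when \textup{(ii)} holds. Since \textup{(ii)} reads
$\sigma_I\ge6L/\mu+(6L/\mu+\ell)q$, it follows from \eqref{eq:printed} whenever
$q\ge1$.
\end{remark}

One differential inequality suffices. Its short proof is in the Appendix.

\begin{lem}\label{lem:V}
Let $s=t+\tau$. Under Assumptions~\ref{as:graph} and~\ref{as:obj}, for every node
$p$ and every $t>0$,
\begin{align}\label{eq:V}
\dot V\le-\frac{2V}{s}-\frac{\|x_p-\xs\|^2}{s}+\frac{M}{s^2}.
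\end{align}
\end{lem}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:graph} and~\ref{as:obj}, a solution of \eqref{eq:DCG}
satisfies, for every node $p$ and every $T>0$,
\begin{align}\label{eq:main}
\|z_p(T)-\xs\|^2\le\Big(4+\frac\tau3\Big)\frac{M}{T}.
\end{align}
Consequently \eqref{eq:target} holds, even without the term $D/T$, for all
$T\ge T_0:=\exp\big(13M/(3C)\big)$. If Assumption~\ref{as:used} also holds, then
$T_0<3$.
\end{thm}

\begin{remark}
The theorem covers all $d\ge1$ and does not use \eqref{eq:printed}. For $T<T_0$
we claim only \eqref{eq:main}. Even under Assumption~\ref{as:used}, the range
$T\ge3$ cannot be enlarged to $T\ge1$. Indeed, take $\tau=1$, $f_i(x)=x^2/2$, and
$x_i(0)=a\ne0$ for all $i$. Then $x_i(t)=a/(1+t)^2$ and $z_p(1)=a/2$, while the
right side of \eqref{eq:target} vanishes at $T=1$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $V\ge0$ and $3/2\le2$, inequality \eqref{eq:V} gives
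\begin{align*}
\frac{d}{dt}\big(s^{3/2}V\big)+s^{1/2}\|x_p-\xs\|^2\le Ms^{-1/2}.
\end{align*}
Put $J=\int_0^Ts^{-1/2}dt$, so that $J\le2\sqrt T$ and $\sqrt\tau J\le T$.
Integrating over $[\delta,T]$ and letting $\delta\downarrow0$ yields
\begin{align*}
\int_0^Ts^{1/2}\|x_p-\xs\|^2dt\le\tau^{3/2}V(0)+MJ.
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{align*}
T^2\|z_p(T)-\xs\|^2&\le J\big(\tau^{3/2}V(0)+MJ\big)\\
&\le T\big(\tau V(0)+4M\big).
\end{align*}
For $\tau=0$ this is \eqref{eq:main}.

For $\tau>0$ we check that $V(0)\le M/3$. The function $f$ is
$(B/\sqrt N)$-Lipschitz on $K$, so for $w\in K$,
\begin{align*}
\frac\mu2\|w-\xs\|^2\le f(w)-f(\xs)\le\frac{B}{\sqrt N}\|w-\xs\|.
\end{align*}
Hence $V(0)\le2B^2/(\mu^2N)$. Comparing the smallest cluster with a complete
graph gives $\sigma_I\le N_{\min}\le N/2$. Therefore $\rho\ge6/N$ and
$V(0)\le M/3$, which proves \eqref{eq:main}.

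If $T\ge T_0$, then $(4+\tau/3)M\le13M/3\le C\ln T$, and \eqref{eq:target}
follows. Finally, let Assumption~\ref{as:used} hold and put $R=L/\mu$. Since
$\epsilon/N_{\min}\ge6R/\sigma_E$, part (ii) gives
$\sigma_I\ge6R(1+\ell/\sigma_E)$. Part (i) and \eqref{eq:rho} then give
\begin{align*}
4M\le\frac{8R^2}{\sigma_E}+2R\le2R\Big(1+\frac{\epsilon}{N_{\min}}\Big)=C.
\end{align*}
Thus $T_0\le e^{13/12}<3$.
\end{proof}

\begin{remark}
Suppose that $B\le L$ and that \eqref{eq:printed} holds in place of
Assumption~\ref{as:used}\textup{(ii)}. Then $\sigma_I\ge12R\ell/\sigma_E$, so
\begin{align*}
4M\le\frac{8R^2}{\sigma_E}+R+\frac{12R^2}{\sigma_I}\le C+\frac{12R^2}{\sigma_I}.
\end{align*}
Hence \eqref{eq:target} holds for all $T\ge3$ with $D$ replaced by
$13L^2/(\mu^2\sigma_I)$.
\end{remark}

\section{Examples}\label{sec:examples}
The two examples below are not part of the proof. They show that the restriction
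on $T$ in Theorem~\ref{thm:main} is forced by the statement itself. Both satisfy
Assumptions~\ref{as:graph} and~\ref{as:obj} and condition \eqref{eq:printed}.
Each satisfies one part of Assumption~\ref{as:used}, and in each family
\eqref{eq:target} fails at arbitrarily large times.

We take $d=\mu=1$, any $\tau\in[0,1]$, and
\begin{align*}
f_i(x)=\frac{c_i}{2}(x-a_i)^2,\qquad c_i\ge1,\qquad x_i(0)=a_i.
\end{align*}
For $\tau>0$, \eqref{eq:DCG} is a regular linear equation. For $\tau=0$ it is
solved by $\sum_{k\ge0}\vbf_kt^k$, where $\vbf_0=(a_i)$ and
$\operatorname{diag}(k+2c_i)\vbf_k=-\Lbf\vbf_{k-1}$. This series converges
everywhere because $\|\vbf_k\|\le\|\Lbf\|\|\vbf_{k-1}\|/k$. A largest coordinate
above $\max_ia_i$ has negative derivative, and a smallest one below $\min_ia_i$
has positive derivative. We may therefore take $K=[\min_ia_i,\max_ia_i]$.

\subsection{Two complete graphs}
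Join two complete graphs on $n$ nodes by one edge $\{j,k\}$ with $j\in C_1$, where
$n\ge74$ is even. In $C_1$, let half the nodes have $(c_i,a_i)=(3,1)$ and half
have $(1,-1)$. In $C_2$ use the same data with the signs of the $a_i$ reversed.
Then $\xs=0$, $K=[-1,1]$, and
\begin{gather*}
L=6,\quad\sigma_I=n,\quad\sigma_E=\ell=2,\\
\epsilon=19n,\quad C=240,\quad D=\sqrt{2n}.
\end{gather*}
Both \eqref{eq:printed} and Assumption~\ref{as:used}(ii) reduce to $n\ge74$.

The average $m$ over $C_1$ satisfies $m(0)=0$ and
\begin{align*}
\frac{d}{dt}(sm)=2-\sum_{i\in C_1}\frac{2c_i-1}{n}\,x_i-\frac sn(x_j-x_k).
\end{align*}
Average this identity over $[0,T]$ with $T=n/4$, and use $|x_i|\le1$:
\begin{align*}
\sum_{i\in C_1}\frac{2c_i-1}{n}\,z_i(T)\ge2-\frac{T+1}{T}-\frac{T+2}{n}\ge\frac12.
\end{align*}
The weights on the left are positive and sum to $3$, so $z_p(T)\ge1/6$ for some
$p$. The right side of \eqref{eq:target} is $O(n^{-1/2})$, so \eqref{eq:target}
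fails for large $n$.

Thus, with two clusters and fixed $L$ and $\mu$, reaching a fixed accuracy can
take a time proportional to $N$. Here $M=O(n)$, so \eqref{eq:main} is sharp at
$T=n/4$ up to an absolute constant.

\subsection{Two stars}
Let $c\ge20$ be even, $n=c^2/2$, and $b=c/100$. Join two stars on $n$ nodes by a
perfect matching, so that $\sigma_I=1$, $\sigma_E=2n$, and $\ell=2$. Give two
leaves of the first star, labeled $1$ and $2$, the data $(c,b)$ and $(c,-b)$. Give
all other nodes the data $(1,0)$. Then $\xs=0$, $K=[-b,b]$, and
$B^2=8c^2b^2+(N-2)b^2\le9c^2b^2$. With $L=3cb$, Assumption~\ref{as:used}(i)
holds. So does \eqref{eq:printed}, which reads $n\ge12L+2$. Moreover
$\epsilon=3L+1\le n$, $C\le4L$, and $D=\sqrt2\,b$.

Node $1$ has degree two, so $w=b-x_1$ satisfies $w(0)=0$ and
$\dot w\le4b-2cw/s$. Multiplying by $s^{2c}$ and integrating gives $w\le2bs/c$.
Up to the time $T=c/5$ we have $s\le c/4$, and hence $z_1(T)\ge b/2$. The left
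side of \eqref{eq:target} is then at least $(c/200)^2$, while the right side is
$O(c\ln c)$. So \eqref{eq:target} fails for large $c$.

\appendix
\subsection{Proof of Lemma~\ref{lem:V}}
\begin{proof}
Take the inner product of \eqref{eq:DCG} with $x_i-\xs$ and sum over $i$. The two
terms belonging to an edge $\{i,j\}$ add up to $-\|x_i-x_j\|^2$, so
\begin{align*}
N\dot V=-Q-\gamma\sum_i\nabla f_i(x_i)^T(x_i-\xs).
\end{align*}
Strong convexity and $f_i(x_i)\ge f_i(x_p)-L_i\|x_i-x_p\|$ give
\begin{align*}
\nabla f_i(x_i)^T(x_i-\xs)&\ge\frac\mu2\|x_i-\xs\|^2+f_i(x_p)-f_i(\xs)\\
&\quad-L_i\|x_i-x_p\|.
\end{align*}
Sum over $i$. We have $f(x_p)-f(\xs)\ge\frac\mu2\|x_p-\xs\|^2$. By the
Cauchy--Schwarz inequality and Lemma~\ref{lem:graph}, we also have
$\sum_iL_i\|x_i-x_p\|\le B\sqrt{N\rho Q}$. Therefore
\begin{align*}
\dot V+\mu\gamma V+\frac{\mu\gamma}{2}\|x_p-\xs\|^2
&\le\gamma B\sqrt{\frac{\rho Q}{N}}-\frac QN\\
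&\le\frac{\gamma^2\rho B^2}{4}.
\end{align*}
Substituting $\gamma=2/(\mu s)$ gives \eqref{eq:V}.
\end{proof}

\end{document}
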